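# IMPROPER EFFICIENCY IN CONCAVE ANALYTIC VECTOR MAXIMIZATION: INTEGER ORDERS AND THE FORM OF THE PERTURBATION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At an improperly efficient solution, small losses in some criteria buy disproportionate gains in another. This paper asks which laws of gain against loss are possible. The criteria and the constraint functions are assumed to be concave on the convex feasible set and real analytic near the solution. The feasible points at least as good as the solution are assumed to form a bounded set. No constraint qualification is imposed. The largest gain in one criterion for losses of at most $t_j\le1$ in the others is shown to lie between two constant multiples of a minimum of finitely many sums $\sum_j t_j^{1/\alpha_j}$, with positive integers $\alpha_j$. Every function of this form occurs. Consequently each criterion has an integer order at an efficient solution, and an order $m\ge2$ is realized along a polynomial arc as a first-order gain against an $m$th-order loss. The possible vectors of orders are determined. Examples illustrate the results and the need for the assumptions.

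## 1. INTRODUCTION

Proper efficiency is meant to rule out efficient solutions at which trade-offs are unbounded. In the original example of Kuhn and Tucker [11], one criterion gains to first order while the other loses only to second order. Klinger [9] and Geoffrion [6] studied the phenomenon through ratios of gains to losses. Benson and Morin [1] then examined the criteria one at a time. For concave problems they proved that a solution is properly efficient in its $k$th entry exactly when a certain program is stable. This program maximizes the $k$th criterion while allowing no loss in the others.

That theorem does not say how stability fails. In the two examples of [1], a first-order gain is accompanied by losses of order two, three or four. The third order comes from the criterion $-x^3$, which is concave only on the feasible set. Are integer orders an accident of these examples? More generally, what can the perturbation function look like when each criterion is given its own tolerance, and how are the orders of the different criteria related?

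Without concavity, polynomial criteria already produce every rational order greater than one. Ginchev, Guerraggio and Rocca [8] defined proper efficiency of higher order and characterized it by trade-offs. Square-root behavior of optimal values in the absence of multipliers is treated by Bonnans and Shapiro [2]. The closest quantitative results are error bounds. Wang and Pang [14] obtained exponents of the form $2^{-s}$ for convex quadratic systems, where $s$ is a degree of singularity. Borwein, Li and Yao [3] estimated the exponent for convex polynomial systems from the degree and the dimension. A recent approach to convex inequality systems through residual functions is given in [15]. Error bounds are one-sided estimates. We know of no earlier two-sided description of the perturbation function that is uniform in the separate tolerances, or of the orders that can occur together.

The assumptions are stated in §2: concavity on the feasible set, analyticity near the solution, and boundedness of one level set. Under them, §3 determines the perturbation functions up to constant factors (Theorem 1). A finite recursion computes them from the gradients and from a normal form for each function. The normal form extends one due to Schulz [13], for convex functions of finite type on an open set, to analytic functions that are convex only on a convex set having the given point on its boundary. In §4 we show that the orders are integers (Theorem 2) and find all vectors of orders (Theorem 3). Examples appear in §5 and a summary in §6.

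## 2. BASIC DEFINITIONS AND PRELIMINARIES

Let $J=\{1,\dots,p\}$ with $p\ge2$, let $J_k=J\setminus\{k\}$, and let $I$ be a finite set. We study

$$\text{VMAX: } f(x)=[f_1(x),\dots,f_p(x)]\quad\text{subject to}\quad x\in X=\{x\in\mathbb R^n\mid g_i(x)\ge0\ \ \forall i\in I\}.\tag{P}$$

A point $x^0\in X$ is fixed, and the following assumptions are in force unless the contrary is stated.

**(A1)** The $g_i$ are continuous, $X$ is convex, and every $f_j$ and $g_i$ is continuous and concave on $X$.

**(A2)** Every $f_j$ and $g_i$ is real analytic on a neighborhood of $x^0$.

**(A3)** The set $\{x\in X\mid f(x)\ge f(x^0)\}$ is bounded.

For nonnegative functions, $\Phi\asymp\Psi$ means that $c\Psi\le\Phi\le C\Psi$ on the stated domain, for some constants $c,C>0$. The vector of ones is written $\mathbf 1$.

**DEFINITION 1.** For $t\in\mathbb R_+^{J_k}$, the *gain function* of the $k$th criterion at $x^0$ is

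$$G_k(t)=\sup\{f_k(x)-f_k(x^0)\mid x\in X,\ f_j(x)\ge f_j(x^0)-t_j\ \ \forall j\in J_k\}.$$

In the notation of [1], $G_k(t)=v(-t)-f_k(x^0)$, where $v$ is the perturbation function of the $k$th associated program.

**DEFINITION 2** (see [1]). The point $x^0$ is *$k$th-entry efficient* if $G_k(0)=0$. It is *properly* so if there is also an $M>0$ such that every $x\in X$ with $f_k(x)>f_k(x^0)$ satisfies $f_k(x)-f_k(x^0)\le M[f_j(x^0)-f_j(x)]$ for some $j\in J_k$. It is *(properly) efficient* if it is (properly) $k$th-entry efficient for all $k$.

**DEFINITION 3.** The $k$th criterion has *order* $m_k$ at $x^0$ if $\tau+G_k(\tau\mathbf 1)\asymp\tau^{1/m_k}$ for $0<\tau\le1$.

Stability in the sense of Geoffrion [7] amounts here to $G_k(\tau\mathbf 1)=O(\tau)$. Lemma 2 of [1] therefore takes the following form.

**PROPOSITION 1.** *A $k$th-entry efficient point is properly $k$th-entry efficient if and only if the $k$th criterion has order $1$.*

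A set is *definable* (globally subanalytic) if it is obtained by finitely many Boolean operations and projections from inequalities involving polynomials and restrictions of analytic functions to compact boxes. A function is definable if its graph is. We need one standard fact [4, 5].

**PROPOSITION 2.** *A definable function $\psi:(0,1]\to\mathbb R$ either vanishes near $0$, or satisfies $\psi(t)/t^w\to c\ne0$ as $t\downarrow0$ for some rational $w$. In particular, it has a finite or infinite limit at $0$.*

## 3. THE FORM OF THE GAIN FUNCTION

The first lemma concerns a single function.

**LEMMA 1.** *Let $X$ be a closed convex set with nonempty interior and $0\in X$. Let $r$ be real analytic near $0$, with $r(0)=0$ and $\nabla r(0)=0$. Suppose that, for small closed balls $B$ about $0$, the set $X\cap B$ is definable and $r$ is convex on it. Then there are finitely many linear forms $\lambda$, possibly none, and integers $e(\lambda)\ge2$ such that*

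$$r(x)\asymp\sum_\lambda|\lambda(x)|^{e(\lambda)}\qquad\text{for } x\in X \text{ near } 0.$$

*If $r$ is a polynomial, then $e(\lambda)\le\deg r$. If $r\ge0$ on a full neighborhood of $0$, then every $e(\lambda)$ is even.*

**PROOF.** (a) *Weights.* By convexity, $r\ge0$ on $X\cap B$. For $0<t\le1$ put

$$Y_t=\{x\in X\cap B\mid r(x)\le t\}.$$

This is a compact convex set with nonempty interior. For a linear form $\lambda\ne0$, the function $\max_{Y_t}|\lambda|$ is positive, bounded and definable. By Proposition 2 it is comparable to $t^{w(\lambda)}$ for some rational *weight* $w(\lambda)\ge0$.

The forms of weight at least $w$, together with $0$, constitute a subspace. Choose coordinates $x_1,\dots,x_n$ adapted to these nested subspaces, with weights $w_1,\dots,w_n$. Then every nonzero combination of coordinates of weight $w$ has weight exactly $w$.

Replacing $B$ by $\theta B$, with $0<\theta<1$, replaces $Y_t$ by a set between $\theta Y_t$ and $Y_t$. This does not change the weights. We may thus assume that $r\le1$ on $B$, and that the Taylor series $r=\sum c_\beta x^\beta$ converges absolutely on a cube $Q=[-\kappa,\kappa]^n\supseteq B$. Since $|x_i|=O(t^{w_i})$ on $Y_t$, letting $t\downarrow r(x)$ gives

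$$\rho(x):=\sum_{w_i>0}|x_i|^{1/w_i}\le C\,r(x)\qquad(x\in X\cap B).\tag{1}$$

(b) *Rescaling.* Let $D_t=\operatorname{diag}(t^{w_1},\dots,t^{w_n})$. Define

$$Y_*=\{\xi\mid \operatorname{dist}(\xi,D_t^{-1}Y_t)\to0\},\qquad X_*=\{\xi\mid \operatorname{dist}(\xi,D_t^{-1}(X\cap B))\to0\},$$

with limits taken as $t\downarrow0$. These distances are definable in $t$, so convergence to $0$ along one sequence is enough for membership. Both sets are closed and convex and contain $0$. We have $D_sX_*=X_*$ for all $s>0$. Since $Y_{st}\subseteq Y_t$ for $s\le1$, we also have $D_sY_*\subseteq Y_*$ for $0<s\le1$.

The set $Y_*$ has nonempty interior. Otherwise the forms vanishing on it would be a nonzero subspace invariant under composition with $D_{1/2}$. This subspace would contain an eigenvector, that is, a nonzero combination $\lambda$ of coordinates having one weight $w$. But the sets $D_t^{-1}Y_t$ are uniformly bounded, and the maximum of $|\lambda|$ on them is $t^{-w}\max_{Y_t}|\lambda|\asymp1$. A cluster point of maximizers is then a point of $Y_*$ at which $\lambda\neq0$, a contradiction.

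(c) *The leading part.* Call $\sum_i w_i\beta_i$ the weighted degree of $x^\beta$. Let $R_\mu$ be the sum of the terms of $r$ of weighted degree $\mu$. It is continuous on

$$\Omega=\{\xi\mid |\xi_i|\le\kappa\text{ whenever }w_i=0\}$$

and analytic in the interior of $\Omega$. If $r$ has no term of weighted degree below $\mu$, then

$$t^{-\mu}r(D_t\xi)\to R_\mu(\xi)\quad\text{uniformly on bounded subsets of }\Omega.\tag{2}$$

Indeed, some $D_{t_0}$ maps the given bounded set into $Q$. For $t\le t_0$ the other terms then contribute at most $(t/t_0)^\delta t_0^{-\mu}\sum|c_\beta|\kappa^{|\beta|}$. Here $\delta$ is the gap to the next weighted degree, and it is positive because the weights are rational.

Suppose the least weighted degree $\mu$ of a term of $r$ were less than $1$. On $D_t^{-1}Y_t$ the left side of (2) lies in $[0,t^{1-\mu}]$. Hence $R_\mu$ would vanish on $Y_*$, and by (b) it would vanish identically. This is impossible. So (2) holds with $\mu=1$. Write $R=R_1$. As $\rho(D_t\xi)=t\rho(\xi)$, (1) and (2) give

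$$\rho(\xi)\le C\,R(\xi)\qquad(\xi\in X_*).\tag{3}$$

(d) *The integer weights.* Let $V_w$ be the span of the coordinate axes of weight $w$. Let $W$ be the set of positive weights $w$ for which $R$ is not identically zero on $V_w$. For $w\in W$, the restriction of $R$ to $V_w$ is a nonzero homogeneous polynomial of degree $1/w$, made of Taylor terms of $r$. Thus $1/w$ is an integer, it is at least $2$, and it is at most $\deg r$ when $r$ is a polynomial. If $r\ge0$ near $0$, this homogeneous polynomial is nonnegative by (2), so its degree is even.

Put $q(x)=\sum_{w_i\in W}|x_i|^{1/w_i}$. By (1), $q\le Cr$ on $X\cap B$. It remains to bound $r$ by a multiple of $q$ on $X$ near $0$.

If this fails, there are points $x^\nu\to0$ in $X$ with $t_\nu:=r(x^\nu)>\nu q(x^\nu)$. The points $D_{t_\nu}^{-1}x^\nu$ are bounded. Let $\xi\in X_*$ be a cluster point. By (2), $R(\xi)=1$, so $\xi\ne0$. The coordinates of $\xi$ of weight $0$ vanish because $x^\nu\to0$. Those with weight in $W$ vanish because $q(x^\nu)/t_\nu\to0$.

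Let $w$ be the largest weight of a nonzero coordinate of $\xi$, so that $w>0$ and $w\notin W$. Let $\eta\neq0$ be the component of $\xi$ in $V_w$. For $s\ge1$ the point $s^{-w}D_s\xi$ belongs to $X_*$, and it tends to $\eta$ as $s\to\infty$. Hence $\eta\in X_*$, and (3) gives $R(\eta)>0$. This says that $w\in W$, a contradiction. ∎

We now apply Lemma 1 to (P). Translate so that $x^0=0$, and replace $\mathbb R^n$ by the span of $X$, so that $X$ has nonempty interior. Let $I_0$ consist of those $i$ for which $g_i(0)=0$ and $g_i$ is not identically zero on $X$. By concavity, these $g_i$ are positive on the interior of $X$. Every other constraint function is either positive near $0$ or, by analyticity, zero near $0$. For a small closed ball $B$ about $0$, therefore,

$$X\cap B=\{x\in B\mid g_i(x)\ge0\ \ \forall i\in I_0\}.\tag{4}$$

Let $A$ be the disjoint union of $J$ and $I_0$. Put $h_j=f_j-f_j(0)$ for $j\in J$ and $h_i=g_i$ for $i\in I_0$. Let $\ell_a$ be the derivative of $h_a$ at $0$.

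Apply Lemma 1 to each function $\ell_a-h_a$, and collect the resulting forms in a finite list $\Lambda$. Each $\lambda\in\Lambda$ has an *owner* $o(\lambda)\in A$ and an exponent $e(\lambda)\ge2$. Put $q_a=\sum_{o(\lambda)=a}|\lambda|^{e(\lambda)}$. After shrinking $B$, there is a $K\ge1$ with

$$\ell_a-Kq_a\le h_a\le\ell_a-K^{-1}q_a\qquad\text{on }X\cap B,\quad a\in A.\tag{5}$$

A *tolerance vector* is a $t\in[0,1]^A$ with $t_i=0$ for $i\in I_0$. For such a vector put

$$F(t)=\{x\in X\cap B\mid h_a(x)\ge-t_a\ \ \forall a\in A\}.$$

The next lemma constructs points of this set.

**LEMMA 2.** *For each $L>0$ there is an $\epsilon>0$ with the following property. Let $t$ be a tolerance vector, let $\psi\in[0,1]^A$, and let $z_a$, $a\in A$, be vectors of norm at most $L$. Suppose that, for all $a,b\in A$ and $\lambda\in\Lambda$:*

*(i) either $\ell_a(z_a)=1$, or $z_a=0$ and $\psi_a=t_a$;*

*(ii) $\ell_b(z_a)<0$ only if $\psi_a\le t_b$;*

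*(iii) $\lambda(z_a)\ne0$ only if $\psi_a^{e(\lambda)}\le\psi_{o(\lambda)}$.*

*Then $x=\epsilon\sum_a\psi_az_a$ belongs to $F(t)$, and $h_b(x)+t_b\ge\epsilon\psi_b/2$ for every $b\in A$.*

**PROOF.** Let $L'$, depending only on $L$ and the problem, bound all the sums $\sum_a|\ell_b(z_a)|$ and $\sum_a|\lambda(z_a)|$. Choose $\epsilon$ so small that $x\in B$, $\epsilon(L'+1)\le1$ and $\epsilon K|\Lambda|L'^2\le1/2$.

By (ii), the negative terms in $\ell_b(x)$ add up to at least $-\epsilon L't_b$. In either case of (i) we obtain $\ell_b(x)+t_b\ge\epsilon\psi_b$. By (iii),

$$|\lambda(x)|^{e(\lambda)}\le(\epsilon L')^{e(\lambda)}\psi_{o(\lambda)}\le(\epsilon L')^2\psi_{o(\lambda)}.$$

Consequently

$$\ell_b(x)-Kq_b(x)+t_b\ge\epsilon\psi_b/2\qquad(b\in A).\tag{6}$$

The conclusion will follow from (5) once we know that $x\in X$.

For $i\in I_0$ the function $\chi_i=\ell_i-Kq_i$ is concave on the whole space, and $\chi_i(x)\ge0$ by (6). At a point interior to both $X$ and $B$ we have $\ell_i\ge g_i>0$. A small positive multiple $\bar x$ of that point therefore satisfies $\chi_i(\bar x)>0$ for all $i\in I_0$.

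The half-open segment $[\bar x,x)$ lies in the interior of $B$, and all the $\chi_i$ are positive on it. By (4) and (5), any point of the segment that lies in $X$ is interior to $X$. So $X$ meets the segment in a nonempty set that is both relatively open and relatively closed. Thus $X$ contains the segment, and hence $x$. ∎

We next describe the quantities to which the gains will be compared.

**DEFINITION 4.** A *relation* is a pair $(S,T)$, with $\emptyset\ne S\subseteq A$ and $T\subseteq\Lambda$, such that $\sum_{b\in S}u_b\ell_b\in\operatorname{span}T$ for some numbers $u_b>0$.

For a tolerance vector $t$, put $\phi_a^0=1$ and

$$\phi_a^{\nu+1}=\min_{(S,T):\,a\in S}\ \max\Big\{\,t_b\ \ (b\in S),\quad\big(\phi^\nu_{o(\lambda)}\big)^{1/e(\lambda)}\ \ (\lambda\in T)\Big\}.\tag{7}$$

The minimum is over relations, and it is taken to be $1$ if $a$ occurs in none. By induction, $t_a\le\phi_a^{\nu+1}\le\phi_a^\nu\le1$. Recursion (7) is a quantitative form of the successive reductions behind the degree of singularity [14]. It terminates for the same reason as a shortest-path recursion; compare Knuth [10].

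**LEMMA 3.** *With $N=|A|$, the vector $\phi(t)=\phi^N$ is a fixed point of (7). Each $\phi_a(t)$ is the minimum of a finite family of functions that does not depend on $t$. Each member of the family is either the constant $1$ or has the form $\max_{b\in S}t_b^{1/\alpha_b}$, where $S\subseteq A$ and every $\alpha_b$ is a possibly empty product of exponents $e(\lambda)$.*

**PROOF.** Say that $a$ *drops at step $\nu$* if $\phi_a^\nu<\phi_a^{\nu-1}$. Suppose that $a$ drops at step $\nu+1\ge2$, and let $(S,T)$ attain the minimum in (7). This relation had a larger value at the previous step. So the owner $b$ of some $\lambda\in T$ dropped at step $\nu$. Moreover,

$$\phi_b^\nu\le(\phi_b^\nu)^{1/e(\lambda)}\le\phi_a^{\nu+1}.$$

Continuing backward gives indices $a_1,\dots,a_{\nu+1}=a$ such that $a_i$ drops at step $i$ and $\phi^i_{a_i}$ is nondecreasing in $i$. These indices are distinct, since a second drop of the same index would give a strictly smaller value. Thus $\nu+1\le N$, and $\phi^{N+1}=\phi^N$.

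The second assertion follows by induction on $\nu$. One uses the distributivity of maxima over minima and the identity $\max\{s^{1/\alpha},s^{1/\alpha'}\}=s^{1/\max\{\alpha,\alpha'\}}$ on $[0,1]$. ∎

**LEMMA 4.** *For each $a\in A$, uniformly over all tolerance vectors,*

$$\max_{x\in F(t)}\,[h_a(x)+t_a]\asymp\phi_a(t).$$

**PROOF.** (a) *Upper bound.* Let $x\in F(t)$ and put $\sigma_a=\ell_a(x)+t_a$. By (5),

$$\sigma_a\ge h_a(x)+t_a+K^{-1}q_a(x).$$

So $\sigma_a$ is at least each of the nonnegative numbers $h_a(x)+t_a$ and $K^{-1}q_a(x)$.

We show by induction that $\sigma_a\le C_\nu\phi_a^\nu$ for all $a$, with $C_\nu$ independent of $x$ and $t$. For $\nu=0$, and for indices that occur in no relation, this holds because $B$ is bounded. For each of the finitely many relations fix an identity $\sum_{b\in S}u_b\ell_b=\sum_{\lambda\in T}c_\lambda\lambda$. For $a\in S$ it gives

$$u_a\sigma_a\le\sum_{b\in S}u_b\sigma_b\le\sum_{b\in S}u_bt_b+\sum_{\lambda\in T}|c_\lambda|\big(KC_\nu\phi^\nu_{o(\lambda)}\big)^{1/e(\lambda)}.$$

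Taking the relation that attains the minimum in (7) completes the induction. The case $\nu=N$ is the required bound.

(b) *Lower bound.* If $\phi_a=t_a$, put $z_a=0$. Otherwise put

$$S_a=\{b\in A\mid t_b<\phi_a\},\qquad T_a=\{\lambda\in\Lambda\mid\phi_{o(\lambda)}^{1/e(\lambda)}<\phi_a\}.$$

There is no relation $(S,T_a)$ with $a\in S\subseteq S_a$, because its value in (7) would be less than $\phi_a$. Hence

$$-\ell_a\notin\operatorname{cone}\{\ell_b\mid b\in S_a\}+\operatorname{span}T_a.$$

By Farkas' lemma there is a vector $z_a$ such that

$$\ell_a(z_a)=1,\qquad\ell_b(z_a)\ge0\ \ (b\in S_a),\qquad\lambda(z_a)=0\ \ (\lambda\in T_a).$$

Only finitely many triples $(a,S_a,T_a)$ can arise. If one vector is fixed for each triple, the norms of the $z_a$ are bounded independently of $t$. Conditions (i)–(iii) of Lemma 2 hold with $\psi=\phi(t)$, and that lemma gives the lower bound. ∎

We can now prove the main result.

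**THEOREM 1.** *(1) Assume (A1)–(A3), and let $x^0$ be $k$th-entry efficient. Then there is a finite nonempty set $\mathcal E$ of vectors $\alpha\in\{0,1,2,\dots\}^{J_k}$ such that*

$$G_k(t)\asymp\Psi(t):=\min_{\alpha\in\mathcal E}\ \sum_{j:\,\alpha_j>0}t_j^{1/\alpha_j}\qquad\text{on }[0,1]^{J_k},\tag{8}$$

*an empty sum being $0$. If all the $f_j$ and $g_i$ are concave on a full neighborhood of $x^0$, every $\alpha_j$ can be taken to be $1$ or even.*

*(2) Conversely, for every such set $\mathcal E$ there is a problem with linear criteria, polynomial constraints and compact feasible set, satisfying (A1)–(A3) at an efficient point, for which $G_k=\Psi$ on $[0,1]^{J_k}$. If every $\alpha_j$ is $1$ or even, the constraint functions can be taken concave on the whole space.*

**PROOF.** (1) If one nonempty level set of a closed proper convex function is bounded, then all of them are [12, Corollary 8.7.1]. By (A3), the set

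$$Z=\{x\in X\mid h_j(x)\ge-1\ \ \forall j\in J\}$$

is therefore compact. Choose $\theta\in(0,1]$ with $\theta Z\subseteq B$. Extend $t$ to a tolerance vector by putting $t_k=0$.

Let $x$ be admissible in Definition 1, with $h_k(x)\ge0$. Then $x\in Z$. By concavity, $\theta x\in F(t)$ and $h_k(\theta x)\ge\theta h_k(x)$. Therefore

$$\theta G_k(t)\le\max_{F(t)}h_k\le G_k(t),$$

and Lemma 4 gives $G_k(t)\asymp\phi_k(t)$.

Since $G_k(0)=0$, the family describing $\phi_k$ in Lemma 3 does not consist of the constant $1$ alone. That constant may then be discarded, because the other members are at most $1$. Substitute $0$ for $t_k$ and for the $t_i$ with $i\in I_0$, and replace maxima by sums. This gives (8).

If $h_a$ is concave on a full neighborhood of $0$, then $\ell_a-h_a\ge0$ there. The last assertion thus follows from Lemmas 1 and 3.

(2) Use variables $y$, $s_j$ for $j\in J_k$, and $x_{\alpha j}$ for $\alpha\in\mathcal E$ and $\alpha_j>0$. Impose

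$$0\le s_j\le1,\qquad x_{\alpha j}\ge0,\qquad s_j-x_{\alpha j}^{\alpha_j}\ge0,\qquad0\le y\le\sum_{j:\,\alpha_j>0}x_{\alpha j}\quad(\alpha\in\mathcal E).$$

Let $f_k=y$ and $f_j=-s_j$ for $j\in J_k$. The origin is efficient, and the largest $y$ compatible with $s\le t$ is $\Psi(t)$. The concavity assertions are evident. ∎

The theorem also governs perturbations of mixed sign.

**COROLLARY 1.** *Assume (A1)–(A3), let $x^0$ be efficient, and let $\Psi_k$ be the function (8) for the $k$th criterion. There are $c,C>0$ with the following property. Let $y\in[-1,1]^p$ and $t_j=\max\{-y_j,0\}$. For $f(x)\ge f(x^0)+y$ to have a solution in $X$, it is necessary that $y_k\le C\Psi_k(t)$ for all $k$, and sufficient that $y_k\le c\Psi_k(t)$ for all $k$.*

**PROOF.** Necessity follows from (8). For sufficiency, we may suppose that some $y_k$ is positive. For each such $k$ take a point attaining $G_k(t)$, which exists because $Z$ is compact. The average of these points gains at least $G_k(t)/p$ in each such criterion, and loses at most $t_j$ in every other. Apply (8) again. ∎

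## 4. THE ORDERS OF AN EFFICIENT SOLUTION

In this section $x^0$ is efficient. Let $t(\tau)$ be the tolerance vector with $t_j=\tau$ for every $j\in J$.

**LEMMA 5.** *There are $m_a\in\{1,2,\dots,\infty\}$ such that $\phi_a(t(\tau))=\tau^{1/m_a}$ for $0<\tau<1$ and $a\in A$. For $j\in J$, the number $m_j$ is finite and is the order of the $j$th criterion. With $H(\lambda)=e(\lambda)m_{o(\lambda)}$, and an empty minimum read as $\infty$,*

$$m_a=\min_{(S,T):\,a\in S}\ \max\{1,\ H(\lambda)\ \ (\lambda\in T)\}.\tag{9}$$

**PROOF.** By Lemma 3, on $(0,1)$ the function $\phi_a(t(\tau))$ is $0$, or $1$, or $\tau^{1/m}$ for a positive integer $m$. It is not $0$ for $a\in J$, since it is at least $\tau$. It is not $0$ for $a\in I_0$ either. Indeed, $F(t(\tau))$ contains interior points of $X$ near $0$, and at these points $g_a>0$, so Lemma 4 applies. This defines the $m_a$.

In particular $\phi_a\ge\tau$ for all $a$. The fixed-point equation (7) is thus unchanged when $\tau$ is included in every maximum, and this gives (9).

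For $j\in J$, the scaling argument in the proof of Theorem 1 shows that

$$\max_{F(t(\tau))}(h_j+\tau)\asymp\tau+G_j(\tau\mathbf 1).$$

By Lemma 4, $m_j$ is the order. It is finite because $G_j(\tau\mathbf 1)\to0$ by (8). ∎

The next result shows that the anomaly found by Kuhn and Tucker is, apart from the order of the loss, the general case.

**THEOREM 2.** *Assume (A1)–(A3), and let $x^0$ be efficient.*

*(1) Every criterion has an order, which is a positive integer. If all the $f_j$ and $g_i$ are concave on a full neighborhood of $x^0$, each order is $1$ or even.*

*(2) If $m_k=m\ge2$, there is a polynomial arc $x(s)\in X$, $0\le s\le1$, of degree at most $m$ and with $x(0)=x^0$, such that for small $s>0$*

$$f_k(x(s))-f_k(x^0)\asymp s,\qquad\max_{j\in J}\,[f_j(x^0)-f_j(x(s))]\asymp s^m.$$

*For small $s>0$, every criterion of order greater than $1$ is larger at $x(s)$ than at $x^0$.*

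**PROOF.** (1) This follows from Lemma 5 and (8).

(2) Take the vectors $z_a$ from the proof of Lemma 4 for the tolerance vector $t(1/2)$. By Lemma 5 they have the following properties:

- $\ell_a(z_a)=1$, except when $a\in J$ and $m_a=1$, in which case $z_a=0$;
- $\ell_b(z_a)<0$ only if $m_a=1$ and $b\in J$;
- $\lambda(z_a)\ne0$ only if $m_a\le e(\lambda)m_{o(\lambda)}$.

Put $n_a=\max\{1,\lceil m/m_a\rceil\}$. We apply Lemma 2 with $t=t(s^m)$ and $\psi_a=s^{n_a}$. Conditions (i) and (ii) hold because $n_a=m$ when $m_a=1$.

For (iii), suppose $\lambda(z_a)\neq0$, and write $b=o(\lambda)$ and $e=e(\lambda)$. Then $en_a$ is a positive integer, and $en_a\ge em/m_a\ge m/m_b$. Hence $en_a\ge n_b$, as required.

So the arc $x(s)=\epsilon\sum_as^{n_a}z_a$ lies in $X$, and

$$h_j(x(s))\ge\tfrac{\epsilon}{2}s^{n_j}-s^m\qquad(j\in J).$$

If $m_j>1$, then $n_j<m$, so $h_j(x(s))>0$ for small $s>0$. Since $n_k=1$ and $h_k$ is analytic, $h_k(x(s))\asymp s$.

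The largest loss $\tau(s)$ is positive by efficiency, and it is at most $s^m$. Conversely,

$$h_k(x(s))\le G_k(\tau(s)\mathbf 1)\le C\,\tau(s)^{1/m},$$

so $\tau(s)$ is at least a constant multiple of $s^m$. ∎

It remains to find which orders can occur together.

**THEOREM 3.** *Let $m_1,\dots,m_p$ be positive integers.*

*(1) They are the orders at an efficient point of some problem in $n$ variables satisfying (A1)–(A3) if and only if at least one of them is $1$ and they take at most $n$ distinct values greater than $1$.*

*(2) The problem can be chosen with affine constraints and polynomial criteria of degree at most $d$, where $d\ge1$, if and only if, in addition, every $m_k>1$ equals $e\,m_j$ for some $j\in J$ and some integer $e$ with $2\le e\le d$.*

**PROOF.** (a) *Necessity.* By separation, $x^0$ maximizes $\sum_ju_jf_j$ over $X$ for some $u\ge0$ with $u\ne0$. If $u_k>0$, then $G_k(\tau\mathbf 1)\le\tau\sum_{j\neq k}u_j/u_k$, so $m_k=1$.

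Now let $m_k=\mu>1$, and let $(S,T)$ attain the minimum in (9). Put $T'=\{\lambda\in\Lambda\mid H(\lambda)<\mu\}$. If $T$ were contained in the span of $T'$, then $(S,T')$ would be a relation of smaller value. So there is a form $\lambda_\mu\in T$ with $H(\lambda_\mu)=\mu$ that lies outside the span of $T'$. Forms $\lambda_\mu$ chosen in this way for distinct values $\mu$ are linearly independent. There are thus at most $n$ such values.

Also, $\mu=e(\lambda_\mu)m_{o(\lambda_\mu)}$. In case (2) the constraints own no forms, so $o(\lambda_\mu)\in J$. Lemma 1 gives $e(\lambda_\mu)\le d$.

(b) *Sufficiency.* We use a branching version of the chain of powers in [3, Example 3.1]. For each value $\mu>1$ among the $m_j$, choose an index $j(\mu)$ such that $m_{j(\mu)}$ is a proper divisor of $\mu$. This is possible because one of the numbers is $1$. In case (2), choose it with $\mu/m_{j(\mu)}\le d$.

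Let $X=[0,1]^n$, and assign a different coordinate $y_\mu$ to each such value $\mu$. Let $y_1$ stand for $0$, and put

$$f_j=y_{m_j}-\sum_{\mu:\,j(\mu)=j}y_\mu^{\mu/m_j}\qquad(j\in J).$$

These polynomials are concave on $X$ and vanish at the origin.

Suppose that $f_j\ge-\tau$ for all $j$, where $0\le\tau\le1$. Then $y_\mu^{\mu/m_j}\le y_{m_j}+\tau$ for $j=j(\mu)$. Induction on $\mu$ gives $y_\mu\le C\tau^{1/\mu}$. Hence the origin is efficient, and $G_j(\tau\mathbf 1)\le C\tau^{1/m_j}$.

On the other hand, at the point with $y_\mu=\tau^{1/\mu}/(2n)$ the sum in $f_j$ is at most $\tau^{1/m_j}/(4n)$. At that point $f_j\ge-\tau$ if $m_j=1$, and $f_j\ge\tau^{1/m_j}/(4n)$ if $m_j>1$. So the $j$th criterion has order $m_j$. ∎

For instance, with concave quadratic criteria on a compact polyhedron, the distinct orders at an efficient point are always $1,2,4,\dots,2^s$ for some $s\ge0$, with no power omitted.

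## 5. EXAMPLES

### Example 1

The first problem of [1] has criteria $[4-x^2,\,-(x-1)^4]$. Its improperly efficient solutions $0$ and $1$ have orders $(1,2)$ and $(4,1)$, respectively. These are $1$ or even, as Theorem 2 requires.

The second problem of [1] is

$$\text{VMAX: }[-(x-1)^2,\,-x^2,\,-x^3]\quad\text{subject to}\quad x\ge0.$$

At $x^0=0$ we have $G_1(t_2,t_3)\asymp\min\{t_2^{1/2},t_3^{1/3}\}$. The odd root is possible because $-x^3$ is not concave near $0$. At $x^0=1$ the orders are $(1,2,2)$. Since $n=1$, Theorem 3 shows that the two unstable programs found there in [1] had to have the same order.

### Example 2

Consider, at the origin, the problem

$$\text{VMAX: }[-x_1^2,\ x_1-x_2^3,\ x_2]\quad\text{subject to}\quad x\in[0,1]^2.$$

Here $\ell_1=0$, $\ell_2=x_1$ and $\ell_3=x_2$. The first criterion owns the form $x_1$, with exponent $2$. The second owns $x_2$, with exponent $3$. The relations $(\{1\},\emptyset)$, $(\{2\},\{x_1\})$ and $(\{3\},\{x_2\})$ give, in turn,

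$$\phi_1=t_1,\qquad\phi_2=\max\{t_2,\,t_1^{1/2}\},\qquad\phi_3=\max\{t_3,\,t_2^{1/3},\,t_1^{1/6}\}.$$

Thus $G_3(t_1,t_2)\asymp t_1^{1/6}+t_2^{1/3}$, and the orders are $(1,2,6)$. Direct computation gives $G_3=\min\{1,(t_2+\sqrt{t_1})^{1/3}\}$, in agreement.

### Example 3

Theorem 1 fails if any one of the following assumptions is dropped. In each case $x^0$ is efficient.

(a) *Concavity of the criteria.* For $f=[x^2,-x^3]$ on $[0,1]$ and $x^0=0$, we have $G_1(t)=t^{2/3}$.

(b) *Analyticity.* The criteria $[x,-e^{-1/x}]$, with the second taken as $0$ for $x\le0$, are infinitely differentiable, and they are concave on $[0,1/2]$. At $x^0=0$ we have $G_1(t)=1/\log(1/t)$ for small $t>0$.

(c) *Boundedness.* Let $X=[0,1]\times[1,\infty)$, $f=[x_1,-x_1^2/x_2]$ and $x^0=(0,1)$. Then $G_1(0)=0$, but $G_1(t)=1$ for every $t>0$.

(d) *Concavity of the constraints.* The set

$$X=\{x\in\mathbb R^3\mid 0\le x_1,x_2\le1,\ x_1x_2-x_3^2\ge0\}$$

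is compact and convex, but its last constraint function is not concave on it. For $f=[-x_1,-x_2,x_3]$ and $x^0=0$, we have $G_3(t_1,t_2)=\sqrt{t_1t_2}$.

This is not comparable to any function (8). To see this, put $t_1=\tau$ and $t_2=\tau^\gamma$, with $\gamma>0$ irrational. A function (8) is then zero, or comparable to $\tau^{1/\alpha}$ or $\tau^{\gamma/\alpha}$ for a positive integer $\alpha$. The exponent $(1+\gamma)/2$ is of neither form.

### Example 4

Gain functions depend only on the set of outcomes. Theorem 1 therefore restricts what can be modeled with auxiliary variables. Call a set *representable* if it is the linear image of a compact convex set $X$ defined by finitely many continuous constraint functions that are concave on $X$ and analytic near $X$. By Theorem 1, the set in Example 3(d) is not representable.

Now let $1<q<\infty$, and suppose that the disc $|y_1|^q+|y_2|^q\le1$ is representable. Use the two components of the linear map as criteria, and let $x^0$ be a preimage of $(0,1)$. Then $x^0$ is efficient, and

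$$G_1(t)=\big(1-(1-t)^q\big)^{1/q}\asymp t^{1/q}.$$

By Theorem 2, $q$ is an integer. Conversely, for integer $q$ the disc is the projection of the set

$$\{(y,s)\mid s_1\pm y_1\ge0,\ \ s_2\pm y_2\ge0,\ \ 1-s_1^q-s_2^q\ge0\}.$$

So the disc is representable exactly when $q$ is an integer. If the constraint functions must be concave on the whole space, Theorem 2 and the inequality $1-y_1^q-y_2^q\ge0$ show that it is representable exactly when $q$ is even. In particular, the disc with $q=4$ is representable, while its polar, with $q=4/3$, is not.

## 6. SUMMARY

Benson and Morin identified improper efficiency with the instability of certain single-objective programs. This paper has classified that instability for concave analytic problems satisfying the boundedness assumption (A3). Up to constant factors, the gain functions are exactly the minima of finitely many sums of integer roots of the tolerances (Theorem 1). Each criterion therefore has an integer order, and every order greater than $1$ is exhibited by a polynomial arc (Theorem 2). The orders at an efficient point are restricted only in that one of them is $1$ and at most $n$ distinct values exceed $1$. For polynomial criteria of given degree with affine constraints there is one further condition, on divisibility (Theorem 3). The constants in the estimates depend on the problem and on the point $x^0$, and no uniformity along the efficient set is claimed.
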